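# On the limits of mixing and variable fixing for the maximum-entropy sampling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained from two devices that Chen, Fampa and Lee (2023) apply to the maximum-entropy sampling problem: mixing the factorization bound with its complement, and fixing variables by duality. Consider a positive-definite covariance matrix of order $n$, a sample size $s$, and no side constraints, and let $k:=\min\{s,n-s\}$. If both factorization bounds have gap at least $\varepsilon k$, then every mixture of them has gap at least $\varepsilon^3k/64$. This is best possible, up to a constant factor, for $2/k\le\varepsilon\le1/700$. For any mixture of these two bounds and the linx bound, optimally scaled, an optimal dual solution fixes no variable once the gap is at least 1. Near-optimal dual solutions for mixtures of the two factorization bounds can fix variables only when one of the two unmixed gaps is $O(k^{2/3})$, and this order is attained. In contrast, mixing with linx can completely close gaps of order $n$.

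## 1. Introduction

Given a positive-definite matrix $C$ indexed by $N:=\{1,\dots,n\}$, and an integer $0<s<n$, the *maximum-entropy sampling problem* is
$$z:=\max\{\operatorname{ldet}C[S,S]\ :\ S\subset N,\ |S|=s\}.\tag{MESP}$$
It asks for the $s$ most informative among $n$ jointly Gaussian variables (Shewry and Wynn 1987). The problem is NP-hard, and exact algorithms rely on branch-and-bound (Ko, Lee and Queyranne 1995). We put $k:=\min\{s,n-s\}$, and the *gap* of an upper bound is its excess over $z$. There are no side constraints, except in §3.6.

Two leading upper bounds are the factorization bound (Nikolov 2015, Li and Xie 2024) and the linx bound (Anstreicher 2020). Jacobi's identity
$$\det C[S,S]=\det C\cdot\det C^{-1}[N\setminus S,N\setminus S]$$
lets us apply the factorization bound to $(C^{-1},n-s)$ as well, which gives the *complementary* factorization bound.

Chen, Fampa, Lambert and Lee (2021) proposed *mixing* bounds, that is, maximizing a convex combination of their objectives. Chen, Fampa and Lee (2023), henceforth CFL, mixed the factorization bound with its complement and with linx, and they gave a variable-fixing rule for all of these mixtures. In their experiments, mixing reduced some gaps but fixed no additional variables.

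Later work has strengthened the individual bounds, by generalized scaling (Chen, Fampa and Lee 2024a), augmentation (Li 2025) and double scaling (Shen and Kılınç-Karzan 2026). The last paper is the closest to ours. It shows that the optimally scaled linx bound is at most the average of the two factorization bounds, and that generalized scaling cannot improve the factorization bound for MESP. We know of no earlier result that bounds the gap of a mixture from below in terms of the gaps of its ingredients, or that limits the gaps at which the fixing rule can succeed.

Section 2 contains our lower bounds.

- If the two factorization bounds have gaps at least $a$ and $b$, with $0<a\le b\le k$, then every mixture of them has gap at least $a^2\max\{2,b\}/(64k^2)$. In particular, such a mixture is exact only if one of its ingredients is.
- Suppose that a mixture of the three bounds, optimally scaled, exceeds the incumbent value by $G\ge1$. Then a dual solution can fix a variable only if its value exceeds the incumbent by more than $\exp(G-1)$. So optimal dual solutions fix nothing, and the threshold 1 is sharp.
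- Hence, for mixtures of the two factorization bounds, dual solutions within 1 of optimal fix nothing when both unmixed gaps are at least $6k^{2/3}$.

Section 3 contains our examples.

- The first lower bound is attained, up to an absolute constant, whenever $k\ge6$ and $0<a\le b\le k/700$.
- The order $k^{2/3}$ is attained. Given an optimal incumbent, our instances are solved by two rounds of fixing, while branch-and-bound with the three unmixed bounds needs $2^{\Omega(k^{2/3})}$ nodes.
- Mixing can completely close gaps of order $k$ if we allow linx as an ingredient, or one side constraint, or generalized scaling.

Section 4 discusses what remains open.

**Notation.** We write $\mathbf e$ for an all-ones vector, $\mathbf e_j$ for a standard unit vector, and $\lambda_\ell(X)$ for the $\ell$-th greatest eigenvalue of $X$. The symbols $\circ$, $\bullet$ and $\oplus$ denote the Hadamard product, the trace inner product and the direct sum. Logarithms are natural, $\operatorname{ldet}:=\log\det$, and $P:=\{x\in[0,1]^n:\mathbf e^\top x=s\}$.

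## 2. Lower bounds

### 2.1. DDFact and linx

Let $X\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_0:=\infty$. Nikolov (2015) showed that a unique integer $0\le\iota<s$ satisfies $\lambda_\iota>\bar\lambda\ge\lambda_{\iota+1}$, where $\bar\lambda:=\frac1{s-\iota}\sum_{\ell>\iota}\lambda_\ell$. Define
$$\Gamma_s(X):=\sum_{\ell\le\iota}\log\lambda_\ell+(s-\iota)\log\bar\lambda,$$
and set $\Gamma_0:=0$. Choose square factorizations $C=FF^\top$ and $C^{-1}=\bar F\bar F^\top$, and for $\gamma>0$ let $K_\gamma(x):=\gamma C\operatorname{Diag}(x)C+\operatorname{Diag}(\mathbf e-x)$. The factorization bound (DDFact in CFL), its complement and the linx bound are the maxima over $P$ of
$$\begin{aligned}
f_1(x)&:=\Gamma_s(F^\top\operatorname{Diag}(x)F),\\
f_2(x)&:=\Gamma_{n-s}(\bar F^\top\operatorname{Diag}(\mathbf e-x)\bar F)+\operatorname{ldet}C,\\
f_3(x;\gamma)&:=\tfrac12(\operatorname{ldet}K_\gamma(x)-s\log\gamma).
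\end{aligned}$$
Each equals the MESP objective at the 0/1 points of $P$. The functions $f_1$ and $f_2$ do not depend on the factorizations chosen (see CFL).

The next lemma collects elementary facts, for which we claim no novelty. Statements about $f_1$ also hold for $f_2$, with $\mathbf e-x$ and $n-s$ in place of $x$ and $s$.

**Lemma 2.1.** *Let $\omega(t):=t$ for $0\le t\le1$, and $\omega(t):=1+\log t$ for $t\ge1$. Then*
$$\Gamma_s(X)=\inf_{\theta>0}\Big\{\sum_\ell\omega(\theta\lambda_\ell(X))-s\log\theta-s\Big\}.\tag{1}$$
*Moreover:*

*(a) On $\mathbb R^n_+$, $f_1$ is concave, upper semicontinuous and nondecreasing, and $f_1(tx)=f_1(x)+s\log t$ for $t>0$.*

*(b) $\Gamma_s(X)\ge\sum_{\ell\le s}\log\lambda_\ell(X)$, with equality if $X$ has rank $s$.*

*(c) Multiplying one coordinate of $x$ by $t\in(0,1]$ lowers $f_1$ by at most $\log(1/t)$.*

*(d) $\Gamma_{s+s'}(X\oplus X')\ge\Gamma_s(X)+\Gamma_{s'}(X')$.*

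*Proof.* The expression in (1) has derivative $\sum_\ell\min\{1,\theta\lambda_\ell\}-s$ with respect to $\log\theta$. This is nondecreasing, and it vanishes at $\theta=1/\bar\lambda$, where the expression equals $\Gamma_s(X)$. If $X$ has rank less than $s$, then both sides are $-\infty$. If $s=0$, then both are 0.

Parts (a) and (d) follow from (1), because $X\mapsto\sum_\ell\omega(\theta\lambda_\ell(X))$ is continuous, concave, monotone, and additive over direct sums. For (b), use $\omega(t)\ge\max\{0,1+\log t\}$, and take $\theta$ large to get equality.

For (c), we may assume that the coordinate is in the support $R$ of $x$. No eigenvalue of $F^\top\operatorname{Diag}(x)F$ increases. The product of the nonzero ones, namely $\det C[R,R]\prod_{i\in R}x_i$, is multiplied by $t$. Now use $\omega(r)-\omega(r')\le\log(r/r')$ for $r\ge r'>0$. ∎

We will also use weak duality (Nikolov 2015, Li and Xie 2024): for every $\Theta\succ0$,
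$$\Gamma_s(X)\le\Theta\bullet X-s-\sum_{\ell=n-s+1}^n\log\lambda_\ell(\Theta).\tag{2}$$

### 2.2. Mixing

Let $G_1$ and $G_2$ be the gaps of the factorization bound and its complement. The gap of their best mixture is
$$G_{12}:=\inf_{0\le\alpha\le1}\ \max_{x\in P}\ \{\alpha f_1(x)+(1-\alpha)f_2(x)\}-z,$$
where terms of weight zero are omitted.

**Theorem 2.2.** *Let $0<a\le b\le k$. Suppose that one of $G_1,G_2$ is at least $a$ and the other is at least $b$. Then some $x\in P$ satisfies*
$$\min\{f_1(x),f_2(x)\}-z\ \ge\ \frac{a^2\max\{2,b\}}{64k^2}.$$
*Hence the right-hand side is a lower bound on $G_{12}$.*

The idea is to move away from an optimal set, adding weight where $f_1$ wants it added and removing weight where $f_2$ wants it removed. To first order, neither function cares about the choice made for the other.

*Proof.* By complementing, we may assume that $G_1\ge a$ and $G_2\ge b$. Let $S$ be optimal for MESP, and let $T:=N\setminus S$. Write $y_i:=1-x_i$ for $i\in S$, and $w_j:=x_j$ for $j\in T$. Define the concave functions
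$$\begin{aligned}
u_1(y,w)&:=f_1(x)-z+\mathbf e^\top y-\mathbf e^\top w&&(y\le\mathbf e,\ w\ge0),\\
u_2(y,w)&:=f_2(x)-z-\mathbf e^\top y+\mathbf e^\top w&&(y\ge0,\ w\le\mathbf e).
\end{aligned}$$
On $P$ we have $\mathbf e^\top y=\mathbf e^\top w\le k$, so $u_i=f_i-z$ there. With $\psi(r):=r+\log(1-r)$, Lemma 2.1(b) and Jacobi's identity give
$$u_1(y,0)=\sum_{i\in S}\psi(y_i),\qquad u_2(0,w)=\sum_{j\in T}\psi(w_j).\tag{3}$$
Because $\psi'(r)=-r/(1-r)$, we have $\psi(r)\ge-\frac34r^2$ for all $r\le\frac13$.

Let $(y^1,w^1)$ maximize $f_1$ over $P$. If $\mathbf e^\top w^1<a/2$, increase $w^1$ within $[0,1]^T$ until its sum is $a/2$. As $f_1$ is nondecreasing, this lowers $u_1$ by at most $a/2$. Treat a maximizer $(y^2,w^2)$ of $f_2$ in the same way, increasing $y^2$ to sum $b/2$ if necessary. With $m_1:=\mathbf e^\top w^1$ and $m_2:=\mathbf e^\top y^2$, we now have
$$\begin{aligned}
u_1(y^1,w^1)&\ge a/2,& a/2&\le m_1\le k,&\mathbf e^\top y^1&\le m_1,\\
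u_2(y^2,w^2)&\ge b/2,& b/2&\le m_2\le k,&\mathbf e^\top w^2&\le m_2.
\end{aligned}$$
Put
$$L_i:=\max\{1,m_i\},\quad L:=\min\{L_1,L_2\},\quad\sigma:=\min\Big\{\frac a{L_1},\frac b{L_2}\Big\},\quad\mu:=\frac{\sigma L}8,\quad t_i:=\frac\mu{m_i}.$$
As $\mu\le a/8$, we have $t_1,t_2\le\frac14$. The vectors $y^i$ and $w^i$ have entries in $[0,1]$ and sums at most $m_i$. So their squared norms are at most $\min\{m_i,m_i^2\}=m_i^2/L_i$.

Our point is $(y,w):=(t_2y^2,\,t_1w^1)$. It lies in $P$, because both parts sum to $\mu$. We can write
$$(y,w)=t_1(y^1,w^1)+(1-t_1)(y',0),\qquad y':=\frac{t_2y^2-t_1y^1}{1-t_1}\le\tfrac13\mathbf e.$$
By concavity, (3), and the nonnegativity of $y^1$ and $y^2$,
$$u_1(y,w)\ge\frac{t_1a}2-\frac{3\|t_2y^2-t_1y^1\|^2}{4(1-t_1)}\ge\frac{\mu\sigma}2-\frac{\mu^2}{L_1}-\frac{\mu^2}{L_2}\ge\frac{\sigma^2L}{32}.$$
Symmetrically, writing $(y,w)=t_2(y^2,w^2)+(1-t_2)(0,w')$ gives $u_2(y,w)\ge\sigma^2L/32$.

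Finally, $\sigma^2L$ is one of the four numbers
$$a^2/L_1,\qquad b^2/L_2,\qquad a^2L_2/L_1^2,\qquad b^2L_1/L_2^2.$$
We have $\max\{1,a/2\}\le L_1\le k$ and $\max\{1,b/2\}\le L_2\le k$. Because $a\le b\le k$, each of the four numbers is at least $a^2\max\{1,b/2\}/k^2$. ∎

**Corollary 2.3.** *For every instance of MESP,*
$$\frac{G_{12}}k\ge\frac1{64}\Big(\frac{\min\{G_1,G_2\}}k\Big)^3.$$
*In particular, $G_{12}=0$ if and only if $G_1=0$ or $G_2=0$.*

*Proof.* Nikolov (2015) proved that $G_1\le\log(s^s/s!)\le s$, and so also $G_2\le n-s$. If both gaps are positive, we can therefore take $a=b=\min\{G_1,G_2\}$. ∎

**Remark 2.4.** The proof of Theorem 2.2 uses only concavity, monotonicity and (3). So replacing $f_1$ and $f_2$ by sharper functions with these properties cannot avoid the theorem.

### 2.3. Fixing

A *certificate* for a function $\Phi$ on $P$ is a triple $(\zeta,\upsilon,\nu)$, with $\upsilon,\nu\in\mathbb R^n_+$, such that
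$$\Phi(x)\le\zeta-\upsilon^\top x-\nu^\top(\mathbf e-x)\quad\text{for all }x\in P.\tag{4}$$
By weak duality, every feasible solution of the duals DFact and Dmix of CFL gives a certificate, with $\zeta$ its objective value. Given an incumbent value $\mathrm{LB}\le z$, their rule fixes $x_j=0$ if $\zeta-\mathrm{LB}<\upsilon_j$, and fixes $x_j=1$ if $\zeta-\mathrm{LB}<\nu_j$. Anstreicher, Fampa, Lee and Williams (1999) used a rule of this type earlier.

For $\alpha\in\mathbb R^3_+$ with $\mathbf e^\top\alpha=1$, let
$$\Phi_{\alpha,\gamma}(x):=\alpha_1f_1(x)+\alpha_2f_2(x)+\alpha_3f_3(x;\gamma),\qquad v(\alpha):=\inf_{\gamma>0}\max_{x\in P}\Phi_{\alpha,\gamma}(x).$$

**Theorem 2.5.** *Suppose that $G:=v(\alpha)-\mathrm{LB}\ge1$. If a certificate for $\Phi_{\alpha,\gamma}$, for any $\gamma>0$, fixes a variable, then*
$$\zeta-\mathrm{LB}>\exp(G-1).$$
*In particular, a certificate with $\zeta=v(\alpha)$ fixes nothing.*

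*Proof.* Replacing $(C,s,x,\gamma)$ by $(C^{-1},n-s,\mathbf e-x,1/\gamma)$ interchanges $f_1$ and $f_2$ and preserves $f_3$, up to the constant $\operatorname{ldet}C$. So we may assume that some $x_j$ is fixed to 0.

Let $0<t<1$ and $\theta:=1-t/s$, so that $s\log\theta\ge\log(1-t)$. Let $\hat x$ maximize $\Phi_{\alpha,\theta\gamma}$ over $P$. Because $t(1-\hat x_j)\le(1-\theta)(s-\hat x_j)$, there is an $x\in P$ with
$$x_j=\hat x_j+t(1-\hat x_j),\qquad\theta\hat x_i\le x_i\le\hat x_i\quad(i\ne j).$$

As $x\ge\theta\hat x$, Lemma 2.1(a) gives $f_1(x)\ge f_1(\hat x)+\log(1-t)$. In passing from $\mathbf e-\hat x$ to $\mathbf e-x$, coordinate $j$ is multiplied by $1-t$ and no other coordinate decreases. So parts (a) and (c) give $f_2(x)\ge f_2(\hat x)+\log(1-t)$. Next,
$$K_\gamma(x)\succeq K_{\theta\gamma}(\hat x)-t(1-\hat x_j)\mathbf e_j\mathbf e_j^\top.$$
With $\theta$ and $\hat x$ held fixed, the right-hand side is positive semidefinite for all $t\le1$, and its determinant is affine in $t$. Hence $\det K_\gamma(x)\ge(1-t)\det K_{\theta\gamma}(\hat x)$, and
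$$f_3(x;\gamma)\ge f_3(\hat x;\theta\gamma)+\tfrac12\log(1-t)+\tfrac s2\log\theta\ge f_3(\hat x;\theta\gamma)+\log(1-t).$$
Combining the three estimates with (4) and $x_j\ge t$, we get
$$\zeta-t\upsilon_j\ge v(\alpha)+\log(1-t).$$

Let $D:=\zeta-\mathrm{LB}$, so that $\upsilon_j>D\ge G\ge1$, and take $t:=1-1/\upsilon_j$. Because $r-\log r$ is strictly increasing for $r\ge1$,
$$G\le D+1-(\upsilon_j-\log\upsilon_j)<1+\log D.$$
The last assertion holds because $G\le\exp(G-1)$. ∎

**Remark 2.6.** The threshold 1 is sharp. Take $s=7$ and $C=((1+r)I_8-r\mathbf e\mathbf e^\top)\oplus(\epsilon)$, with $0<r<1/7$ and $0<\epsilon<0.3$. Then (2) with $\Theta=I$ gives $f_1(x)\le-(1-\epsilon)x_9$ on $P$. This certificate is optimal, because $f_1(\frac78\mathbf e,0)=0$. The gap is $-\log((1+r)^6(1-6r))$, which takes every value in $(0,1)$. With $\mathrm{LB}=z$, the variable $x_9$ is fixed whenever the gap is below $1-\epsilon$.

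**Corollary 2.7.** *Suppose that $\alpha_3=0$ and that a certificate with $\zeta\le v(\alpha)+1$ fixes a variable. Then $\min\{G_1,G_2\}<6k^{2/3}$.*

*Proof.* For $G\ge3$ we have $G+1\le\exp(G-1)$. So Theorem 2.5 gives $G_{12}\le v(\alpha)-\mathrm{LB}<3$. By Corollary 2.3, $\min\{G_1,G_2\}^3<192k^2$. ∎

## 3. Examples

### 3.1. Setup

We certify upper bounds by dual solutions built at a 0/1 point, as Li and Xie (2024) do in analyzing local search. For $|S|=s$ and $T:=N\setminus S$, let
$$B:=C[S,S],\qquad M:=B^{-1}C[S,T],\qquad\Sigma:=C[T,T]-M^\top BM.$$
We again write $y_i:=1-x_i$ for $i\in S$, and $w_j:=x_j$ for $j\in T$.

**Lemma 3.1.** *Let $d\in\mathbb R^S_{++}$, $\rho\ge\lambda_1(B^{-1/2}\operatorname{Diag}(d)B^{-1/2})$ and $\bar\rho\ge\lambda_1(\Sigma)$. For $i\in S$ and $j\in T$, put*
$$\begin{aligned}
c_j&:=\textstyle\sum_{i\in S}d_iM_{ij}^2+\rho\,\Sigma_{jj},&\bar c_i&:=\|M_{i\cdot}\|^2+\bar\rho\,(B^{-1})_{ii},\\
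l_j&:=\|M_{\cdot j}\|^2+\gamma\|\Sigma\mathbf e_j\|^2,&\bar l_i&:=\|M_{i\cdot}\|^2+\|B^{-1}\mathbf e_i\|^2/\gamma.
\end{aligned}$$
*Then, for $x\in P$,*
$$f_1(x)-\operatorname{ldet}B\le\sum_{i\in S}\big(d_i-1-\log d_i-(d_i-1)y_i\big)+\sum_{j\in T}(c_j-1)w_j,\tag{5}$$
$$f_2(x)-\operatorname{ldet}B\le\sum_{i\in S}(\bar c_i-1)y_i,\tag{6}$$
$$f_3(x;\gamma)-\operatorname{ldet}B\le\frac12\sum_{i\in S}(\bar l_i-1)y_i+\frac12\sum_{j\in T}(l_j-1)w_j.\tag{7}$$

*Proof.* Take
$$F:=\begin{pmatrix}B^{1/2}&0\\M^\top B^{1/2}&\Sigma^{1/2}\end{pmatrix},\qquad\Theta:=B^{-1/2}\operatorname{Diag}(d)B^{-1/2}\oplus\rho I.$$
The diagonal of $F\Theta F^\top$ is $(d,c)$, and the $s$ least eigenvalues of $\Theta$ are those of its first block. So (5) follows from (2) and $\mathbf e^\top y=\mathbf e^\top w$.

For $(C^{-1},T)$, the roles of $B,M,\Sigma$ are played by $\Sigma^{-1},-M^\top,B^{-1}$. So (6) is (5) for the complementary problem, with $d=\mathbf e$.

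At the incidence vector of $S$, we have $K_\gamma=QQ^\top$, where
$$Q:=\begin{pmatrix}\sqrt\gamma B&0\\\sqrt\gamma M^\top B&I\end{pmatrix},\quad Q^{-1}=\begin{pmatrix}B^{-1}/\sqrt\gamma&0\\-M^\top&I\end{pmatrix},\quad\sqrt\gamma\,Q^{-1}C=\begin{pmatrix}I&M\\0&\sqrt\gamma\,\Sigma\end{pmatrix}.$$
There, $2\,\partial f_3/\partial x_j=\gamma\|Q^{-1}C\mathbf e_j\|^2-\|Q^{-1}\mathbf e_j\|^2$. This equals $1-\bar l_j$ for $j\in S$, and $l_j-1$ for $j\in T$. Concavity gives (7). ∎

These inequalities come from matrix multipliers of the kind used in Dmix; for (7), the multiplier is $\frac12K_\gamma^{-1}$. So every fixing that we derive from them is available to the rule of CFL.

Our lower bounds on linx will allow arbitrary scaling vectors $\xi,\eta\in\mathbb R^n_{++}$, in the manner of generalized and double scaling. By *vector-scaled linx* we mean the objective
$$\tfrac12\Big(\operatorname{ldet}\big(C\operatorname{Diag}(\xi\circ x)C+\operatorname{Diag}(\eta\circ(\mathbf e-x))\big)-\sum_jx_j\log\xi_j-\sum_j(1-x_j)\log\eta_j\Big).\tag{8}$$
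It is exact at 0/1 points, and it equals $f_3$ on $P$ when $\xi=\gamma\mathbf e$ and $\eta=\mathbf e$.

### 3.2. Instances

We amplify small gaps by taking direct sums, a standard device that Chen, Fampa and Lee (2024b) used to study masking. For $0<\delta\le0.01$, our blocks are
$$U:=\begin{pmatrix}1&0&\frac13\\0&1&\frac13\\\frac13&\frac13&1+\delta\end{pmatrix},\quad V:=\begin{pmatrix}100&90&90\\90&81.01&81\\90&81&81.01\end{pmatrix},\quad W:=\begin{pmatrix}50.5&49.5&0\\49.5&50.5&0\\0&0&1.01\end{pmatrix},$$
together with the singletons $(100)$ and $(0.01)$. Each block has a distinguished set $S$. The singleton $(100)$ is in $S$, the singleton $(0.01)$ is not, and the others have the following data.

| block | $S$ | $B$ | $M$ | $\Sigma$ |
|---|---|---|---|---|
| $U$ | $\{1,2\}$ | $I_2$ | $(\frac13,\frac13)^\top$ | $\frac79+\delta$ |
| $V$ | $\{1\}$ | $100$ | $(0.9,\,0.9)$ | $0.01I_2$ |
| $W$ | $\{1,2\}$ | $I_2+49.5\,\mathbf e\mathbf e^\top$ | $0$ | $1.01$ |

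The eigenvalues of $V$ are $0.01$ and two numbers with product 1 and sum $262.01$. All eigenvalues of all five blocks lie in $[1/263,\,263]$.

For a block, or a direct sum of blocks, take $s:=|S|$. The *gain* of an objective at $x\in P$ is its value minus $\operatorname{ldet}B$. Gains of $f_1$ and $f_2$ are superadditive over direct sums, by Lemma 2.1(d), and gains of (8) are additive.

**Lemma 3.2.**

*(a) On $U$, at $x=\frac23\mathbf e$, the gain of $f_1$ is at least $0.66\,\delta$.*

*(b) On $V$, at $x=(\frac12,\frac14,\frac14)$, the gain of $f_2$ is at least $1/7$, and the gain of (8) is at least $1/40$ for all $\xi,\eta$.*

*(c) On $W$, at $x=(0.99,0.99,0.02)$, the gain of $f_1$ is positive.*

*Proof.* (a) We have $\lambda_1(U)=1+\delta/2+\sqrt{\delta^2/4+2/9}\le\frac12\operatorname{tr}U$. So $\iota=0$, and $f_1(x)=2\log(1+\delta/3)\ge0.66\,\delta$.

(b) Factor $V^{-1}$ as in the proof of Lemma 3.1. Then $\bar F^\top\operatorname{Diag}(\mathbf e-x)\bar F$ has the principal submatrix $\Sigma^{-1/2}(\frac34I_2+\frac12M^\top M)\Sigma^{-1/2}$, whose determinant is $1.17/\det\Sigma$. By interlacing and Lemma 2.1(b), the gain of $f_2$ is at least $\log1.17>1/7$.

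For (8), let $\pi:=(1,0.81,0.81)$, so that $V_{ij}^2\ge10^4\pi_i\pi_j$. Expand the determinant in (8) by the Cauchy–Binet formula, and keep only the terms that use exactly one column of $V$. This gives the lower bound
$$10^4\Big(\sum_j\pi_j\xi_jx_j\Big)\Big(\sum_i\frac{\pi_i}{\eta_i(1-x_i)}\Big)\prod_\ell\eta_\ell(1-x_\ell).$$
Apply the arithmetic–geometric mean inequality, with weights $x$, to both sums. The scalings then cancel in (8), and the gain is at least
$$\sum_ix_i\log\pi_i+\frac12\sum_i\big((1-x_i)\log(1-x_i)-x_i\log x_i\big)=\frac14\log\Big(0.81^2\cdot\frac{27}{16}\Big)>\frac1{40}.$$

(c) The eigenvalues of $F^\top\operatorname{Diag}(x)F$ are $99$, $0.99$ and $0.0202$. So $\iota=1$, and $f_1(x)=\log(99\cdot1.0102)>\log100$. ∎

### 3.3. Analysis of the gaps

Let $n$ and $s$ be given, with $k\ge6$. Put $p:=\lfloor k/3\rfloor\ge k/4$, and let $1\le q\le p$. Define $C_{q,\delta}$ as the direct sum of

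- $p$ copies of $U$ and $q$ copies of $V$,
- $s-2p-q$ copies of $(100)$, and
- $n-s-p-2q$ copies of $(0.01)$.

Its distinguished set $S$ has $s$ elements.

The greatest principal minors of orders $0,1,2,3$ are $1,\ 1+\delta,\ 1,\ \frac79+\delta$ for $U$, and $1,\ 100,\ 1.6201,\ 0.01$ for $V$. So, block by block, $S$ maximizes $\det C[R,R]/0.9^{|R|}$ over all $R\subseteq N$. Therefore $S$ is optimal for MESP. Lemma 3.2 now gives
$$G_1\ge0.66\,\delta p\ge\delta k/7,\qquad G_2\ge q/7.\tag{9}$$

For $x\in P$, let $m:=\mathbf e^\top y=\mathbf e^\top w$, and let $y_V$ and $w_V$ be the parts of these sums that come from the copies of $V$. We apply Lemma 3.1 with $\rho=1$ and $\bar\rho=\frac79+\delta$. We take $d_i=1+8\delta$ on the copies of $V$, and $d_i=1$ elsewhere.

On the copies of $V$, we have $c_j=0.82+6.48\delta\le0.89$, $\bar c_i\le1.7$, and $d_i-1-\log d_i\le32\delta^2$. Elsewhere, $c_j\le1+\delta$ and $\bar c_i\le\frac89+\delta\le0.9$. Hence
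$$f_1(x)-z\le32q\delta^2+\delta m-8\delta y_V-0.11w_V,$$
$$f_2(x)-z\le-0.1m+0.8y_V.\tag{10}$$
When we add $10\delta$ times the second inequality to the first, $m$ and $y_V$ cancel. So
$$\frac{f_1(x)+10\delta f_2(x)}{1+10\delta}\le z+32q\delta^2-0.1w_V.\tag{11}$$

**Theorem 3.3.** *For all $n,s$ with $k\ge6$, and all $0<a\le b\le k/700$, there is an instance of MESP with $G_1\ge a$, $G_2\ge b$ and*
$$G_{12}\le12000\,\frac{a^2\max\{2,b\}}{k^2}.$$

*Proof.* Take $C_{q,\delta}$ with $\delta:=7a/k\le0.01$ and $q:=\lceil7b\rceil\le p$. Then (9) gives $G_1\ge a$ and $G_2\ge b$. By (11), $G_{12}\le32q\delta^2$, and we have $q\le7.5\max\{2,b\}$. ∎

Taking $a=b=\varepsilon k$, with $2/k\le\varepsilon\le1/700$, shows that the exponent 3 in Corollary 2.3 is exact.

### 3.4. Fixing and branch-and-bound

By *branch-and-bound* with a family of relaxations, we mean any algorithm of the following kind. It branches on single variables, and it forms subproblems by deletion and Schur complementation. It fixes variables, and discards subproblems having more than one feasible solution, only by certificates for relaxations in the family. Discarding requires $\zeta\le\mathrm{LB}$. Fixing may be iterated, and parameters and certificates may be chosen freely at each subproblem.

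**Lemma 3.4.** *Let $C$ be a direct sum of our blocks, with $S$ optimal. Consider a family whose members are mixtures of $f_1$ and $f_2$, or vector-scaled linx. Suppose that for each member there are disjoint groups of blocks, and a point on each group, whose gains are at least $g_1,g_2,\ldots\in(0,1]$ for all scalings, with $\sum_ig_i\ge\Delta$. Then branch-and-bound with this family needs at least $2^{\Delta/14-1}$ nodes.*

*Proof.* Each group meets both $S$ and $T$, so $\Delta\le k$. Consider a subproblem in which $h-1$ variables have been set, where $h<\Delta/14$, and prescribe either value for one more variable.

Because $2h\le k$, these $h$ settings extend to a feasible set $S'$ that differs from $S$ by at most $h$ swaps, with at most $2h$ indices set or swapped. A swap multiplies the determinant by a ratio of two conditional variances, each in $[1/263,\,263]$. Hence $\operatorname{ldet}C[S',S']\ge z-12h$.

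All but at most $2h$ groups contain no set or swapped index. These groups are still direct summands of the matrix of the subproblem. On them, replace the incidence vector of $S'$ by the given points. By superadditivity, we obtain a feasible point of the relaxation that has the prescribed value and has objective at least
$$z-12h+\Delta-2h>z\ge\mathrm{LB}.$$
By (4), no certificate discards the subproblem or fixes a variable in it. So every node of depth less than $\Delta/14-1$ has two children. ∎

**Theorem 3.5.** *For all $n,s$ with $k\ge64$, there is an instance of MESP with the following properties.*

*(a) The gaps of $f_1$, $f_2$ and every vector-scaled linx are at least $k^{2/3}/700$. Branch-and-bound with these unmixed relaxations needs $2^{\Omega(k^{2/3})}$ nodes.*

*(b) With $\mathrm{LB}=z$, two rounds of fixing by mixtures of $f_1$ and $f_2$, using dual solutions within 1 of optimal, fix every variable.*

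*Proof.* Take $C_{q,\delta}$ with $\delta:=k^{-1/3}/100$ and $q:=\lfloor k^{2/3}\rfloor\le k/4$. Part (a) follows from (9) and Lemmas 3.2 and 3.4, with single blocks as groups.

For (b), we have $32q\delta^2\le0.0032<0.1$. So (11) fixes to 0 the last two variables of every copy of $V$, which turns that copy into $(100)$. For the reduced instance, (6) gives
$$f_2(x)\le z-0.1m=z-0.05(\mathbf e^\top y+\mathbf e^\top w).$$
This fixes all remaining variables. ∎

So the order $k^{2/3}$ in Corollary 2.7 is exact.

### 3.5. Mixing with linx

Theorem 2.2 has no analogue for mixing $f_1$ with linx.

**Theorem 3.6.** *Let $C$ be the direct sum of $r$ copies of $V\oplus W$, with $n=6r$ and $s=3r$.*

*(a) The mixture $\frac35f_1+\frac25f_3(\,\cdot\,;\frac13)$ has gap 0. With $\mathrm{LB}=z$, one optimal dual solution fixes every variable.*

*(b) Every mixture of $f_1$ and $f_2$, and every vector-scaled linx, has gap $\Omega(n)$. Branch-and-bound with all of these relaxations needs $2^{\Omega(n)}$ nodes.*

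*Proof.* Apply Lemma 3.1 with $d=\mathbf e$, $\rho=1$ and $\gamma=\frac13$. On $V$, we have $c_j=0.82$, $l_j\le0.811$ and $\bar l_i\le1.621$. On $W$, we have $c_j=1.01$, $l_j\le0.341$ and $\bar l_i\le1.501$. So $3(c_j-1)+(l_j-1)\le-0.629$ for all $j\in T$. Then (5) and (7) give
$$3f_1(x)+2f_3(x;\tfrac13)-5\operatorname{ldet}B\le0.621\,\mathbf e^\top y-0.629\,\mathbf e^\top w=-0.004(\mathbf e^\top y+\mathbf e^\top w).$$
This shows that $S$ is optimal, and it proves (a).

For $r=1$, Lemma 3.2 gives $G_1,G_2>0$. By Theorem 2.2, there is then a point on $V\oplus W$ at which both $f_1$ and $f_2$ have gain at least some absolute constant $g\in(0,1/40]$. Vector-scaled linx has gain at least $1/40$ on $V$. Part (b) follows from superadditivity and Lemma 3.4, with $\Delta=gr$. ∎

### 3.6. Side constraints and scaling

For $\Upsilon\in\mathbb R^n_{++}$, the generalized scaling of Chen, Fampa and Lee (2024a) replaces $f_1$ by
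$$f_1^\Upsilon(x):=f_1(\Upsilon\circ x)-\sum_jx_j\log\Upsilon_j.$$
On its own, this never improves the factorization bound for MESP (Shen and Kılınç-Karzan 2026, Theorem 3). Inside a mixture, it can remove the whole gap.

**Theorem 3.7.** *Let $k\ge6$ and $C:=C_{p,\,0.01}$. Then $G_1,G_2\ge k/700$, and hence $G_{12}=\Omega(k)$. However:*

*(a) There is one linear inequality whose addition leaves $z$ unchanged and both unmixed gaps at least $k/700$, and makes the mixture $(10f_1+f_2)/11$ exact.*

*(b) With no side constraint, the mixture $(10f_1^\Upsilon+f_2)/11$ is exact for some $\Upsilon$.*

*Proof.* The first assertion follows from (9) and Corollary 2.3. With $d=\mathbf e$ and $\rho=1$, inequality (5) gives
$$f_1(x)-z\le0.01m-0.18w_V.\tag{12}$$

(a) Require the variables in the copies of $V$ to sum to at least $q$, that is, $y_V\le w_V$. Both $S$ and the points behind (9) satisfy this with equality. By (10) and (12),
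$$10f_1(x)+f_2(x)-11z\le0.8y_V-1.8w_V\le0.$$

(b) Let $\Upsilon_j:=\exp(-0.08)$ on the copies of $V$, and $\Upsilon_j:=1$ elsewhere. Then $f_1(\Upsilon\circ x)$ is the factorization objective for the matrix in which each $V$ is multiplied by $\exp(-0.08)$. For that matrix, $\rho=1$ is still admissible and no $c_j$ increases. So (12) holds for $f_1(\Upsilon\circ x)$, with $z-0.08q$ in place of $z$. Also, $-\sum_jx_j\log\Upsilon_j=0.08(q-y_V+w_V)$. Therefore
$$f_1^\Upsilon(x)-z\le0.01m-0.08y_V-0.1w_V.$$
With (10), this gives $10f_1^\Upsilon(x)+f_2(x)-11z\le-w_V\le0$. ∎

## 4. Discussion

For positive-definite $C$ and no side constraints, mixing the factorization bound with its complement can cube the relative gap, up to a constant factor, and can do no better. For fixing by dual solutions within 1 of the optimally scaled bound, we found three regimes:

- An unmixed bound can fix variables only when its gap is $O(1)$.
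- Mixing the two factorization bounds can succeed when the smaller unmixed gap has order $k^{2/3}$, but not beyond.
- Mixing with linx can succeed when all three unmixed gaps have order $k$.

So the failure of mixing to fix additional variables in the experiments of CFL does not extend to all instances.

Our separations are asymptotic. We have not optimized the constants, and those in Theorems 2.2 and 3.3 are far apart. Theorem 2.2 does not cover the augmented factorization bound of Li (2025), for which (3) fails in general. Finally, Theorem 3.7(b) suggests optimizing the scaling vector inside a mixture, even without side constraints. We have not tested whether this helps on the benchmark matrices.
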